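\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\range}{\mathrm{range}}

\title{Solving Dense Linear Systems with Few Large Singular Values:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Derezi\'nski and Yang: an $n\times n$ linear system in which only $k$ singular values exceed a constant multiple of the smallest positive one can be solved to relative residual $\epsilon$ in time
\[
\tilde O\big((n^2+nk^{\omega-1})\log 1/\epsilon\big).
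\]
The proof covers the general form of their theorem, for rectangular, rank-deficient and inconsistent systems, and loses no logarithmic factors.

The algorithm is randomized block coordinate descent, and the analysis splits each block in two. The span of the first half passes close to every column of the matrix. Each column in the second half then makes as much progress as it would if there were no large singular values. The argument needs no determinantal point processes, no inner or recursive iterative solver, and no imported theorem on random matrices. The only tail bounds that it quotes are the scalar inequalities of Markov and Hoeffding.
\end{abstract}

\section{Introduction}

A dense $n\times n$ linear system $Ax=b$ can be solved directly in $O(n^\omega)$ operations, where $\omega<2.372$ is the exponent of matrix multiplication. If $A$ is well conditioned, iterative methods need only $O(n^2\log 1/\epsilon)$. Matrices that contain noise or a regularizer often fall between these cases: they are well conditioned apart from $k$ singular values, which may be arbitrarily large.

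Derezi\'nski and Yang \cite{DY24} proved that such systems can be solved in time $\tilde O(n^2+nk^{\omega-1})$, which is nearly linear in the input size for $k$ up to $n^{0.729}$. Their algorithm mixes the columns of $A$ and then repeatedly minimizes the residual over a uniformly random block of them. Its analysis is much less direct, since it passes through a determinantal distribution on blocks and through a Markov chain that the algorithm never runs. Later proofs either keep the determinantal distribution or replace the algorithm with a recursion of preconditioned solvers. This raises the question that we address:
\begin{quote}
Is there a direct reason why a uniformly random block of $\tilde O(k)$ columns removes the effect of $k$ large singular values?
\end{quote}

\subsection{Main Results}

We give such a reason, and use it to prove the theorem from first principles.

\begin{theorem}[Dense linear system; Theorem 1.1 of \cite{DY24}]\label{t:simple}
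Let $A\in\R^{n\times n}$, $b\in\range(A)$ and $\epsilon\in(0,1/2]$, and fix a constant $C\geq1$. Suppose that $k$ singular values of $A$ exceed $C$ times the smallest positive one. There is a randomized algorithm, which is not given $k$, that with probability at least $0.98$ finds $\tilde x$ with $\|A\tilde x-b\|\leq\epsilon\|b\|$ in time
\[
\tilde O\big((n^2+nk^{\omega-1})\log1/\epsilon\big).
\]
\end{theorem}

Here $\tilde O$ hides only powers of $\log n$, so the bound does not depend on the size of the $k$ large singular values. As in \cite{DY24}, we count exact arithmetic operations.

We derive Theorem~\ref{t:simple} from Theorem~\ref{t:main}, which applies to every rectangular system. That theorem gives the accuracy, success probability and running time of both general solvers in \cite[Theorems 3.1 and 3.2]{DY24}, under fewer hypotheses (Remarks~\ref{r:cd} and~\ref{r:kacz}). Our contribution is the proof. Faster algorithms are known by now, and we do not revisit the extensions of \cite{DY24} to sparse inputs.

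\subsection{Our Techniques}

We keep the outer loop of \cite{DY24}, which is a randomized Hadamard transform followed by uniformly sampled blocks of $\tau=\tilde O(k)$ columns. For this outline, normalize $A$ so that its smallest positive singular value is $1$, and scale the transformed columns so that a random column $a$ has $\E[aa^\top]=AA^\top$.

\textbf{1. Splitting the block.} Minimizing a residual $u$ along one column $a$ reduces $\|u\|^2$ by $(a^\top u)^2/\|a\|^2$. The numerator is at least $\|u\|^2$ on average, so the large singular values do harm only through the denominator. Inside a block, Gram--Schmidt replaces that denominator by the squared distance from $a$ to the span of the earlier columns. We show that once half of the block has been drawn, this squared distance is likely to be $\tilde O(n)$ for every column. The second half then removes a $\tilde\Omega(\tau/n)$ fraction of $\|u\|^2$.

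\textbf{2. One sketched step per block.} Exact minimization over the block is too expensive, but it is enough to obtain a $1/\log n$ fraction of its gain. One step with a sketched Gram matrix achieves this. We choose the step length by exact line search, so a bad sketch can never increase the residual.

\textbf{3. One probabilistic lemma.} Both parts need only a lower bound on a sum of independent positive semidefinite (psd) matrices. The bound may fail half of the time, and it may lose a logarithmic factor. Such a weak statement has a two-paragraph proof (Lemma~\ref{l:sum}).

\subsection{Background and Related Work}

\textbf{Proofs via determinantal point processes.} The proof in \cite{DY24} starts from the expected projection onto a block drawn from a determinantal point process (DPP) \cite{RK20}, and bounds it by majorization for symmetric polynomials. It transfers the bound to uniform blocks through the mixing theorem of \cite{ALV22}. Each block is then solved by conjugate gradient, preconditioned with a subspace embedding. Derezi\'nski, LeJeune, Needell and Rebrova \cite{DLNR25} replaced the Markov chain with a purpose-built DPP sampler, improved the logarithmic factors and added acceleration; see also \cite{DNRY25}. These analyses retain the reduction to DPPs and the error analysis of an inner solver.

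\textbf{Proofs via preconditioning.} Following \cite{DMY25}, Derezi\'nski and Sidford \cite{DS25} reached the stronger bound $\tilde O(n^2+k^\omega)$, stated in this form for full column rank and polynomially bounded condition number. Their warm-up solver is the simplest earlier route without DPPs that we know. It builds a chain of regularized sketches, whose two-sided guarantees come from the theory of sparse embeddings. The chain is solved by nested accelerated gradient descent, ending with the Woodbury formula and a further sketched preconditioner. The proof below has a single loop and uses no embedding theorem. Table~\ref{tab} compares the ingredients.

\begin{table}[t]
\centering\small
\begin{tabular}{l||p{6.1cm}|p{5.2cm}}
Proof & Large singular values & Subproblems of size $\tilde O(k)$\\
\hline\hline
\cite{DY24} & DPPs, majorization, Markov chain mixing & subspace embedding, inner iteration\\
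\cite{DLNR25} & DPPs, coupling with a DPP sampler & subspace embedding, inner iteration\\
\cite{DS25} & regularized embeddings, recursive accelerated solvers & Woodbury formula, subspace embedding, inner iteration\\
\hline
Here & Lemma~\ref{l:sum}, Gram--Schmidt & Lemma~\ref{l:sum}, one line search
\end{tabular}
\caption{Main ingredients of the proofs, apart from the Hadamard transform and fast matrix arithmetic.}\label{tab}
\end{table}

\textbf{Origins of our ingredients.} The algorithm is an inexact form of sketch-and-project \cite{GR15}, and the one-column calculation is that of \cite{SV09,LL10}. The closest precedent for splitting the block is the work of Lok and Rebrova \cite{LR25}. They deflate a psd system with an explicitly computed low-rank approximation, and show that the convergence rate on the deflated system improves linearly with the block size. Our second half plays the same role, while our deflation takes place only in the analysis. The treatment of the first half follows the ridge leverage score approach to low-rank approximation \cite{AM15,CMM17}, with the scores flattened as in \cite{AC09}.

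The block update is one step of the iterative Hessian sketch \cite{PW16}, using the LESS-uniform matrices of \cite{DLPM21}. The principle that a sketch often needs only a lower bound and the correct mean is developed in \cite{CEMT25}. Lemma~\ref{l:sum} is a weak form of a known matrix tail bound \cite[Fact A.1]{Tro25}. Our proof of it combines the contraction argument of \cite{SV09} with an inequality that, for projections, is familiar from sequential quantum measurements \cite{Sen12,Gao15}.

\section{Preliminaries}

\paragraph{Problem setup and notation.} Let $A\in\R^{m\times n}$ have positive singular values $\sigma_1\geq\dots\geq\sigma_r$, let $b\in\R^m$, and let $x^*=A^\dagger b$. Appending zero columns changes neither the range nor the $\sigma_j$, so we assume that $n\geq2$ is a power of two. For $1\leq k\leq n$, define
\[
T_k=k+\sum_{k<j\leq r}\frac{\sigma_j^2}{\sigma_r^2}.
\]
The bounds in \cite{DY24} use $\bar\kappa_k^2=\frac1{r-k}\sum_{k<j\leq r}\sigma_j^2/\sigma_r^2$, for $k<r$. Since $\bar\kappa_k\geq1$, we have $T_k\leq r\bar\kappa_k^2$. We write $\preceq$ for the psd order. For a list $S=(j_1,\dots,j_\tau)$ of indices in $[n]$, possibly with repetitions, $I_S$ is the $\tau\times n$ matrix with rows $e_{j_1}^\top,\dots,e_{j_\tau}^\top$.

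\paragraph{Standard facts.} We use the following three facts without proof.
\begin{enumerate}
\item The $n\times n$ Walsh--Hadamard matrix $H$ is symmetric, has entries $\pm1$, satisfies $H^2=nI$, and can be applied to a vector in time $O(n\log n)$.
\item Let $\omega>2$ be such that $\tau\times\tau$ matrices can be multiplied in time $O(\tau^\omega)$. In the same time, one can find a solution of a possibly singular $\tau\times\tau$ linear system, or determine that it has none \cite{IMH82}.
\item For independent uniform signs $\xi_i$ and a fixed vector $v$, Hoeffding's inequality \cite{Hoe63} gives $\Pr\{(\sum_i\xi_iv_i)^2>2t\|v\|^2\}\leq2e^{-t}$ for all $t>0$.
\end{enumerate}

\paragraph{Sums of random psd matrices.} We apply the next lemma twice, once to sampled columns and once to sketched rows.

\begin{lemma}[Lower bound for a random sum]\label{l:sum}
Let $Y_1,\dots,Y_s$ be independent random $d\times d$ psd matrices with $\E Y_i=I$ and $\E Y_i^2\preceq LI$, where $L\geq1$. If $s\geq L\ln(8d)$, then $\sum_iY_i\succeq\frac L8I$ with probability at least $1/2$.
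\end{lemma}

\begin{proof}
Obtain $W_i$ from $\frac2LY_i$ by capping its eigenvalues at $1$. Since $x-x^2/4\leq\min\{x,1\}\leq x$,
\[
0\preceq W_i\preceq I,\qquad W_i\preceq\tfrac2LY_i,\qquad \E W_i\succeq\tfrac2LI-\tfrac1{L^2}\E Y_i^2\succeq\tfrac1LI.
\]
Let $\Pi_0=I$ and $\Pi_i=(I-W_i)\Pi_{i-1}$. We have $(I-W_i)^2\preceq I-W_i$, and $W_i$ is independent of $\Pi_{i-1}$, so $\E\|\Pi_i\|_F^2\leq(1-1/L)\,\E\|\Pi_{i-1}\|_F^2$. Hence $\E\|\Pi_s\|_F^2\leq de^{-s/L}\leq1/8$. By Markov's inequality, $\|\Pi_s\|_F\leq1/2$ with probability at least $1/2$.

Suppose that this holds, and take any $v\in\R^d$. The vectors $v_i=v-\Pi_iv$ satisfy $v_0=0$ and $v_i=(I-W_i)v_{i-1}+W_iv$. In an orthonormal eigenbasis of $W_i$, each coordinate of $v_i$ is a convex combination of the corresponding coordinates of $v_{i-1}$ and $v$. Convexity of the square gives
\[
\|v_i\|^2\leq v_{i-1}^\top(I-W_i)v_{i-1}+v^\top W_iv\leq\|v_{i-1}\|^2+\tfrac2L\,v^\top Y_iv.
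\]
Summing over $i$, we get $\frac2L\sum_iv^\top Y_iv\geq\|v-\Pi_sv\|^2\geq\frac14\|v\|^2$.
\end{proof}

\section{Main Algorithm}

Given $k$, we set
\begin{equation}\label{e:param}
\ell=\lceil\ln(200n^2)\rceil,\qquad \tau=10k\ell^2,\qquad s=3\tau\ell,\qquad q=\lceil m/\tau\rceil.
\end{equation}
A \emph{sparse sketch} is a random matrix $\Phi\in\R^{s\times m}$ in which every row is a sum of $q$ terms $\pm\sqrt{m/q}\;e_i^\top$. All signs and all indices $i\in[m]$ are uniform and independent.

\begin{algorithm}[ht]
\caption{Block coordinate descent with one sketched step per block.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} matrix $A$, vector $c=A^\top b$, initial point $x_0$, integers $k$ and $t_{\max}$.
\State Draw an $n\times n$ diagonal matrix $D$ of independent uniform signs.
\State $\bar A\gets ADH$, \ $\bar c\gets HDc$, \ $z_0\gets\frac1nHDx_0$, \ $y_0\gets Ax_0$. \Comment{Throughout, $y_t=\bar Az_t$.}
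\For{$t=0,\dots,t_{\max}-1$}
\State Draw a list $S$ of $\tau$ independent uniform indices in $[n]$, and a sparse sketch $\Phi$.
\State $B\gets\bar AI_S^\top$, \ $g\gets I_S\bar c-B^\top y_t$.
\State Find any $p$ with $(\Phi B)^\top(\Phi B)\,p=g$; if there is none, set $p\gets0$.\label{ln:solve}
\State $\alpha\gets g^\top p/\|Bp\|^2$, or $\alpha\gets0$ if $Bp=0$. \Comment{Exact line search.}\label{ln:search}
\State $z_{t+1}\gets z_t+\alpha I_S^\top p$, \ $y_{t+1}\gets y_t+\alpha Bp$.
\EndFor
\State \Return $\tilde x=DHz_{t_{\max}}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[General linear system]\label{t:main}
Let $A\in\R^{m\times n}$ be nonzero, let $b\in\R^m$, and let $1\leq k\leq n$. With probability at least $0.99$ over $D$, the iterates $x_t=DHz_t$ of Algorithm~\ref{alg} satisfy, for all $t$,
\begin{equation}\label{e:rate}
\E\big[\|A(x_t-x^*)\|^2\,\big|\,D\big]\leq\Big(1-\frac{k}{2304\,\ell\,T_k}\Big)^t\,\|A(x_0-x^*)\|^2.
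\end{equation}
Given $T\geq T_k$ and $\epsilon\in(0,1/2]$, take $x_0=0$ and $t_{\max}=\lceil2304\,\ell\,(T/k)\ln(100/\epsilon)\rceil$. Then $\|A(\tilde x-x^*)\|^2\leq\epsilon\|Ax^*\|^2$ with probability at least $0.98$, and the running time is
\[
O\Big(mn\log n+\big(m\log^4n+k^{\omega-1}\log^{2\omega+2}n\big)\,T\log1/\epsilon\Big).
\]
\end{theorem}

\begin{remark}[Coordinate descent-type guarantee]\label{r:cd}
For $k<r$ we may take $T=r\bar\kappa_k^2$, which gives the running time
\[
O\Big(mn\log n+\big(mr\log^4n+rk^{\omega-1}\log^{2\omega+2}n\big)\,\bar\kappa_k^2\log1/\epsilon\Big).
\]
This is the bound of \cite[Theorem 3.2]{DY24}, with $2\omega+2$ in place of the larger exponent $3\omega$. The contraction factor in \eqref{e:rate} is $1-\Omega(\tau/(r\bar\kappa_k^2\log^3n))$, which agrees with theirs up to the absolute constant. Their hypotheses $k\geq\log n$ and $\bar\kappa_k\leq m^4$ are not needed.
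\end{remark}

\begin{remark}[Kaczmarz-type guarantee]\label{r:kacz}
Suppose that $Ax=b$ is consistent, and apply Theorem~\ref{t:main} to the consistent system $A^\top v=x^*$. Although $x^*$ is unknown, the algorithm needs only $c=Ax^*=b$. If $\tilde v$ is its output, then $\tilde x=A^\top\tilde v$ satisfies $\|\tilde x-x^*\|^2\leq\epsilon\|x^*\|^2$ with probability at least $0.98$. The running time is that of Remark~\ref{r:cd} with $m$ and $n$ exchanged, which gives the bound of \cite[Theorem 3.1]{DY24}.
\end{remark}

\section{Overview of the Analysis}

The proof rests on two lemmas, both with the parameters \eqref{e:param}. The first bounds the gain from minimizing exactly over a random block. It is proved in Section~\ref{s:proj}.

\begin{lemma}[Expected projection]\label{l:proj}
Let $P_S$ be the orthogonal projection onto the range of $\bar AI_S^\top$. With probability at least $0.99$ over $D$,
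\[
\E_S\|P_Su\|^2\geq\frac{k}{18\,T_k}\,\|u\|^2\qquad\text{for all }u\in\range(A).
\]
\end{lemma}

The second shows that the sketched step obtains a logarithmic share of this gain. It is proved in Section~\ref{s:step}.

\begin{lemma}[Sketched step]\label{l:step}
Fix $u\in\R^m$ and $B\in\R^{m\times\tau}$ of rank at most $n$, and let $P$ be the orthogonal projection onto $\range(B)$. If $p$ and $\alpha$ are computed from $g=B^\top u$ as in lines \ref{ln:solve} and \ref{ln:search}, then
\[
\E_\Phi\|u-\alpha Bp\|^2\leq\|u\|^2-\frac{\|Pu\|^2}{128\,\ell}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{t:main}}

Fix $D$ for which Lemma~\ref{l:proj} holds. We have $y_t=\bar Az_t=Ax_t$, so the error $u_t=Ax^*-y_t$ lies in $\range(A)$. Since $\bar c=\bar A^\top b$ and $b-Ax^*$ is orthogonal to $\range(A)$,
\[
g=B^\top(b-y_t)=B^\top u_t\qquad\text{and}\qquad u_{t+1}=u_t-\alpha Bp.
\]
Condition on $u_t$. Averaging over $\Phi$ by Lemma~\ref{l:step}, and then over $S$ by Lemma~\ref{l:proj}, gives
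\[
\E\|u_{t+1}\|^2\leq\Big(1-\frac1{128\,\ell}\cdot\frac k{18\,T_k}\Big)\|u_t\|^2,
\]
which proves \eqref{e:rate}. For $x_0=0$ and the stated $t_{\max}$, the right side of \eqref{e:rate} is at most $\frac\epsilon{100}\|Ax^*\|^2$. By Markov's inequality, the algorithm succeeds with probability at least $0.99^2>0.98$.

The work outside the loop is $O(mn\log n)$. In one iteration, $\Phi$ consists of $sq\leq3\ell(m+\tau)$ terms, so forming $\Phi B$ costs $O(\ell(m\tau+\tau^2))$. Its Gram matrix is a sum of $3\ell$ products of $\tau\times\tau$ matrices, so the rest of line~\ref{ln:solve} costs $O(\ell\tau^\omega)$. The other vector operations cost $O(m\tau)$. An iteration therefore takes time
\[
O\big(\ell(m\tau+\tau^\omega)\big)=O\big(mk\ell^3+k^\omega\ell^{2\omega+1}\big).
\]
Since $T\geq k$, there are $O(\ell\,(T/k)\log1/\epsilon)$ iterations, and the time bound follows.\qed

\subsection{Proof of Theorem~\ref{t:simple}}

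Here $Ax^*=b$. For $k'=1,2,4,\dots,n$, run Algorithm~\ref{alg} as in Theorem~\ref{t:main}, with parameter $k'$, with $T=C^2n$ and with accuracy $\epsilon^2$. Stop as soon as an output satisfies $\|A\tilde x-b\|\leq\epsilon\|b\|$, which takes $O(n^2)$ time to check. The first $k'\geq k$ satisfies $k'\leq2\max\{k,1\}$ and $T_{k'}\leq k'+C^2(n-k')\leq T$. So with probability at least $0.98$ we stop no later than that run. There are $O(\log n)$ runs up to that point, and each takes time $\tilde O((n^2+nk^{\omega-1})\log1/\epsilon)$.\qed

\section{Expected Projection under Uniform Sampling}\label{s:proj}

We now prove Lemma~\ref{l:proj}. Its statement is unchanged if we rescale $A$, or if we write all vectors in an orthonormal basis of $\range(A)$. We may therefore assume that $A\in\R^{r\times n}$ and $\sigma_r=1$. Since $H^2=nI$, for every $D$ a uniformly random column $a$ of $\bar A=ADH$ satisfies
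\begin{equation}\label{e:cov}
\E[aa^\top]=\tfrac1n\bar A\bar A^\top=AA^\top\succeq I.
\end{equation}
Set $\lambda=T_k/k\geq1$ and $M=AA^\top+\lambda I$. Let $h=\tau/2=5k\ell^2$, and let $a_1,\dots,a_{2h}$ be the columns selected by $S$, in order.

\subsection{Preprocessing}

The matrix $Z=M^{-1/2}A$ satisfies
\[
\|Z\|_F^2=\sum_{j\leq r}\frac{\sigma_j^2}{\sigma_j^2+\lambda}\leq k+\frac1\lambda\sum_{k<j\leq r}\sigma_j^2\leq2k.
\]
The entry $(ZDH)_{ij}$ is a sum of the entries of the row $Z_{i,:}$ with independent uniform signs. By Hoeffding's inequality, its square exceeds $2\ell\|Z_{i,:}\|^2$ with probability at most $2e^{-\ell}\leq1/(100n^2)$. With probability at least $0.99$, this happens for none of the $rn\leq n^2$ entries. Summing over $i$ then gives
\begin{equation}\label{e:flat}
a^\top M^{-1}a\leq4k\ell\qquad\text{for every column $a$ of }\bar A.
\end{equation}
We fix such a $D$ for the rest of the section.

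\subsection{The First Half of the Block}

We claim that with probability at least $1/2$,
\begin{equation}\label{e:close}
\mathrm{dist}\big(a,\ \mathrm{span}(a_1,\dots,a_h)\big)^2\leq8h\lambda\qquad\text{for every column $a$ of }\bar A.
\end{equation}
Let $L=5k\ell$ and $Y_i=M^{-1/2}(a_ia_i^\top+\lambda I)M^{-1/2}$. By \eqref{e:cov}, $\E Y_i=I$. By \eqref{e:flat}, $Y_i\preceq(4k\ell+1)I\preceq LI$, and so $\E Y_i^2\preceq L\,\E Y_i=LI$. Since $h=L\ell\geq L\ln(8r)$, Lemma~\ref{l:sum} shows that with probability at least $1/2$,
\[
\frac L8\,M\preceq\sum_{i\leq h}a_ia_i^\top+h\lambda I.
\]
Suppose that this holds. Take any column $a$, and let $v$ be its component orthogonal to $a_1,\dots,a_h$. The last display gives $v^\top Mv\leq8h\lambda\|v\|^2/L$. By Cauchy--Schwarz and \eqref{e:flat},
\[
\|v\|^4=(v^\top a)^2\leq(v^\top Mv)(a^\top M^{-1}a)\leq8h\lambda\|v\|^2,
\]
which proves \eqref{e:close}.

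\subsection{Proof of Lemma~\ref{l:proj}}

Condition on a first half for which \eqref{e:close} holds. For $h\leq i\leq2h$, let $u_i$ be the component of $u$ orthogonal to $a_1,\dots,a_i$. For $i>h$, let $v_i$ be the component of $a_i$ orthogonal to $a_1,\dots,a_{i-1}$. Then $\|v_i\|^2\leq8h\lambda$ by \eqref{e:close}, and $v_i^\top u_{i-1}=a_i^\top u_{i-1}$. We obtain $u_i$ from $u_{i-1}$ by removing its component along $v_i$, so
\[
\|u_{i-1}\|^2-\|u_i\|^2=\frac{(v_i^\top u_{i-1})^2}{\|v_i\|^2}\geq\frac{(a_i^\top u_{i-1})^2}{8h\lambda}.
\]
(If $v_i=0$, the two outer expressions are both zero.) The column $a_i$ is independent of $u_{i-1}$, so \eqref{e:cov} gives $\E(a_i^\top u_{i-1})^2\geq\E\|u_{i-1}\|^2$. Applying this for $i=h+1,\dots,2h$, we get
\[
\E\|u_{2h}\|^2\leq\Big(1-\frac1{8h\lambda}\Big)^h\|u\|^2\leq e^{-1/(8\lambda)}\|u\|^2\leq\Big(1-\frac1{9\lambda}\Big)\|u\|^2,
\]
where the last step uses $e^{-x}\leq1/(1+x)$ and $\lambda\geq1$. Thus $\|P_Su\|^2=\|u\|^2-\|u_{2h}\|^2$ has conditional expectation at least $\|u\|^2/(9\lambda)$. Since \eqref{e:close} has probability at least $1/2$, we conclude that $\E_S\|P_Su\|^2\geq\|u\|^2/(18\lambda)$.\qed

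\section{Approximate Sketch-and-Project}\label{s:step}

It remains to analyze the sketched step.

\begin{proof}[Proof of Lemma~\ref{l:step}]
Let $w=Bp$. Since $g^\top p=u^\top w$, the gain $\Delta=\|u\|^2-\|u-\alpha w\|^2$ equals $(u^\top w)^2/\|w\|^2$, or $0$ if $w=0$. In particular, it is never negative. So we may assume that $Pu\neq0$, and it suffices to show that $\Delta\geq\|Pu\|^2/(32\ell)$ with probability at least $1/4$.

Write $B=QR$, where $Q\in\R^{m\times d}$ has orthonormal columns, $R$ has full row rank, and $d\leq\min\{\tau,n\}$. Let $v=Q^\top u$, so that $\|v\|=\|Pu\|$, and let $X=(\Phi Q)^\top(\Phi Q)$.

\emph{The sketch.} The matrix $X$ is a sum of $s$ independent copies of $Y=(\sum_if_i)(\sum_if_i)^\top$, where $f_1,\dots,f_q$ are independent and each is $\pm\sqrt{m/q}$ times a uniformly random column of $Q^\top$. We have $\E[f_if_i^\top]=I/q$, $\E\|f_i\|^2=d/q$ and $\|f_i\|^2\leq m/q\leq\tau$. When we expand $Y$ and $Y^2$, a term has mean zero unless every index in it occurs an even number of times. Hence $\E Y=I$ and
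\[
\E Y^2=\sum_i\E\big[\|f_i\|^2f_if_i^\top\big]+\sum_{i\neq j}\E\big[\|f_j\|^2f_if_i^\top+2f_if_i^\top f_jf_j^\top\big]\preceq(\tau+d+2)I\preceq3\tau I.
\]
Apply Lemma~\ref{l:sum} with $L=3\tau$, noting that $s=L\ell\geq L\ln(8d)$, and apply Markov's inequality to $v^\top Xv$. With probability at least $\frac12-\frac14=\frac14$, we have both
\begin{equation}\label{e:sketch}
X\succeq\frac s{8\ell}\,I\qquad\text{and}\qquad v^\top Xv\leq4s\|v\|^2.
\end{equation}

\emph{The gain.} Suppose that \eqref{e:sketch} holds. The system in line~\ref{ln:solve} reads $R^\top XRp=R^\top v$. Since $R$ has full row rank, this is equivalent to $Rp=X^{-1}v$, which is solvable. Every solution gives $w=QX^{-1}v$. Using the first bound in \eqref{e:sketch}, then Cauchy--Schwarz, and then the second bound, we obtain
\[
\Delta=\frac{(v^\top X^{-1}v)^2}{v^\top X^{-2}v}\geq\frac s{8\ell}\,v^\top X^{-1}v\geq\frac s{8\ell}\cdot\frac{\|v\|^4}{v^\top Xv}\geq\frac{\|v\|^2}{32\,\ell}.\qedhere
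\]
\end{proof}

\end{document}
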